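# Decision Lists of Balls with a Margin and Few Alternations Are Learnable in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a covering algorithm that learns decision lists of halfspaces or Euclidean balls in $n$ dimensions under every distribution. If the target has polynomial length, inverse-polynomial margin and fewer than $a$ alternations, the algorithm reaches inverse-polynomial error in time $2^{O(a\sqrt n\log n)}$. The margin condition is automatic when inputs and centers have polynomially bounded integer coordinates. Under label noise bounded by $\eta<1/2$, the error increases by at most $\eta$. The hypothesis is a long decision list whose features are drawn without looking at the labels. For $a$ between a large constant and $\sqrt n$, we prove that no label-blind method of drawing features improves the exponent by more than a logarithmic factor.

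## 1 Introduction

The decision list machine (DLM) of Sokolova, Marchand, Japkowicz and Shawe-Taylor (2002) extends the set covering machine (Marchand and Shawe-Taylor, 2002) from conjunctions of balls to the decision lists of Rivest (1987). Its risk bound applies once a short list has been found. However, nothing ensures that its greedy search finds one, even when a short list labels the data perfectly. The same difficulty arises for the lists of halfspaces studied by Marchand and Golea (1993). What distinguishes a list from a conjunction is its alternations, so we ask how much an alternation costs a learner.

Without alternations, the answer is recent. Patel and Vempala (2026) learn an intersection of $r$ halfspaces with margin $\rho$ in time $2^{O(\sqrt{n\log(1/\rho)\log r})}$, up to polynomial factors. This nearly matches the $2^{\tilde\Omega(\sqrt n)}$ statistical query lower bound of Klivans and Sherstov (2007). Their method uses the fact that all examples of one class lie on the same side of each hyperplane, which fails after one alternation. Alman, Patel and Servedio (2026) learn any function of $r$ halfspaces, without a margin, in time $2^{\sqrt n(\log n)^{O(r)}}$. This is subexponential only for very small $r$. Related results treat two halfspaces (Lu, 2026) and agnostic learning on the Boolean cube (arXiv:2612.42369). We know of no earlier $2^{n^{1-\Omega(1)}}$ bound for alternating lists of polynomial length with an arbitrary inverse-polynomial margin.

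We show that, for such lists, each alternation costs at most a factor $2^{O(\sqrt n\log n)}$. Polylogarithmically many alternations thus leave the exponent at $\tilde O(\sqrt n)$, and up to $o(\sqrt n/\log n)$ alternations can be learned in time $2^{o(n)}$.

The main step finds, from unlabeled points, a region that lies almost entirely on a *prescribed side* of an unknown hyperplane, even when that side is rare. Suppose that the region lies inside a rule of the list. Then either it is nearly pure, or an earlier rule occupies a noticeable part of it and we repeat the step with that rule. Each repetition crosses an alternation, and no repetition needs to preserve what the previous ones achieved.

Several ingredients come from earlier work. Guessing a Gaussian vector that is weakly correlated with the target is the method of Alman, Patel and Servedio (2026), where the side reached is not prescribed. A related rounding appears in Rothvoss (2014), and our Gaussian weights are those of stochastic localization (Eldan, 2013). Whitening with outlier removal follows Blum, Frieze, Kannan and Vempala (1998). Alternations were used as a complexity parameter by Dhagat and Hellerstein (1994), and covering by nearly pure regions is also used by Patel and Vempala (2026).

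## 2 Decision Lists and the Covering Algorithm

Let $X\subseteq\mathbb R^n$ be the input space. A *rule* consists of an affine function $f_i$, scaled so that $|f_i|\le1$ on $X$, and an output $b_i\in\{0,1\}$. A list $F$ of $r$ rules outputs $b_i$ for the smallest $i$ with $f_i(\mathbf x)>0$. If there is no such $i$, it outputs a default value. Euclidean balls and their complements become rules of this form when $\|\mathbf x\|^2$ is added as a coordinate.

A *layer* is a maximal run of consecutive rules with the same output, so a list with $a$ layers has $a-1$ alternations. Conjunctions and disjunctions have one layer. The *depth* of $\mathbf x$ is the index of the first layer containing a rule with $f_i(\mathbf x)>0$. Points that satisfy no rule have depth $a+1$. The depth of $\mathbf x$ determines $F(\mathbf x)$.

The list has *margin* $\rho\in(0,1]$ if every $\mathbf x\in X$ of depth $j\le a$ has $f_i(\mathbf x)\ge\rho$ for some rule $i$ of layer $j$. For one layer this follows, up to a factor of 2, from the margin condition of Patel and Vempala (2026).

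Examples $(\mathbf x,y)$ are drawn independently from an arbitrary distribution on $X\times\{0,1\}$ that satisfies
$$\Pr[y\ne F(\mathbf x)\mid\mathbf x]\le\eta<1/2 .$$
The noise-free case is $\eta=0$. The learner knows the bounds $r,a,\rho,\eta$. It also receives an accuracy $0<\epsilon\le1/8$ and a confidence parameter $0<\delta<1$. Throughout, we write
$$\lambda=\log_2\frac r\epsilon,\qquad \ell=\log_2\frac r{\epsilon\rho},\qquad B=C_0\,a\left(\sqrt{n\lambda\ell}+\ell\log_2\ell\right),$$
where $C_0$ is a sufficiently large absolute constant. Note that $\ell\ge\lambda\ge3$. Running time counts real arithmetic operations, square roots and random draws at unit cost.

The learning algorithm is given in Figure 1. A *feature* is a subset of $\mathbb R^n$, supplied by the procedure DrawFeature of the next section. Up to a factor $\theta$, the usefulness in step 3 is that of the DLM with both penalties equal to $(1-\theta)/\theta$.

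> **Algorithm CoverList$(S)$**
>
> Input: A training set $S$ of $m$ examples.
>
> Output: A decision list of features.
>
> Initialization: The list is empty and $S'=S$. Set $\theta=\eta+4\epsilon$, $\tau=\epsilon^2e^{-B}/2$, $s=\lceil1/(2\tau)\rceil$ and $N=\lceil e^B\ln(2s/\delta)\rceil$.
>
> 1. If $|S'|\le\epsilon m$ or the list has $s$ features, return the list with default value 0.
> 2. Let $\mu$ be the empirical distribution of the points of $S'$. Call DrawFeature$(\mu)$ independently $N$ times.
> 3. For each feature $E$ obtained and each $b\in\{0,1\}$, let $Q$ be the examples of $S'$ that lie in $E$. Compute the usefulness
> $$U(E,b)=\theta|Q|-|\{(\mathbf x,y)\in Q:y\ne b\}|.$$
> 4. Append a pair $(E,b)$ of largest usefulness, delete its examples $Q$ from $S'$, and go to step 1.

Figure 1: The covering algorithm.

## 3 Balls in a Data-Dependent Metric

Let $\nu$ be a finitely supported distribution on $X$. We write $\nu_C$ for $\nu$ conditioned on a set $C$. Let $\Sigma$ be the second moment matrix of the vector $(\mathbf x,1)$ under $\nu$, and let $k\le n+1$ be its rank. Choose a matrix $A$ with $A\Sigma A^{\top}=I_k$ and put $\mathbf z(\mathbf x)=A(\mathbf x,1)$.

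This map has two properties that we need. First, $\mathbb E_\nu\|\mathbf z\|^2=k$. Second, on the support of $\nu$, every affine function $f$ equals $\langle\mathbf v,\mathbf z\rangle$ for some $\mathbf v$ with $\|\mathbf v\|^2=\mathbb E_\nu f^2$.

Set $R=8\sqrt{n+1}$ and call $J=\{\mathbf x:\|\mathbf z(\mathbf x)\|\le R\}$ the *core* of $\nu$. By Markov's inequality, $\nu(J^c)\le1/64$.

For $\kappa>0$, a *random $\kappa$-ball* is obtained as follows. Put $\alpha=\kappa/R$. Draw a center $\mathbf c\sim N(0,I_k/\alpha)$ and, independently, a number $\zeta$ with density $\frac12e^{-|\zeta|}$. The ball is
$$\mathcal B=\{\mathbf z:\|\mathbf z-\mathbf c\|^2\le\|\mathbf c\|^2-2\zeta/\alpha\}.$$

We use the parameters
$$\Lambda=\ell/\lambda\ge1,\qquad\kappa_0=2/\sqrt\Lambda,\qquad\kappa_1=10\ln(2/\epsilon).$$
A *cut* of $\nu$ is one of the following three sets, each chosen with probability $1/3$:

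- the complement of $J$;
- the part of $J$ that $\mathbf z$ maps into a random $\kappa_0$-ball;
- the part of $J$ that $\mathbf z$ maps into a random $\kappa_1$-ball.

Let $L=\lceil3a\ell\rceil$. The procedure **DrawFeature**$(\mu)$ starts with $E=\mathbb R^n$ and chooses $t$ uniformly from $\{0,\dots,L\}$. It then replaces $E$, $t$ times in succession, by its intersection with a cut of $\mu_E$, stopping early if $\mu(E)=0$. It returns $E$. The metric is thus recomputed after every cut, and $E$ is defined by at most $2L$ quadratic inequalities.

Call $E$ *$\epsilon$-pure* if $F$ takes a single value with $\mu_E$-probability at least $1-\epsilon$.

**Theorem 1** *Let $F$ have at most $r$ rules, at most $a$ layers and margin $\rho$. For every finitely supported distribution $\mu$ on $X$, with probability at least $e^{-B}$, DrawFeature$(\mu)$ returns a $2\epsilon$-pure set $E$ with $\mu(E)\ge e^{-B}$.*

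The proof needs two lemmas. The first shows that a linear inequality that holds after an exponential reweighting of the points also holds on some random balls. The direction of the reweighting need not be known.

**Lemma 1** *Let $\phi$ be a real function on a finite set of points of norm at most $R$, with $\sum_{\mathbf z}|\phi(\mathbf z)|\le1$. Suppose that $\sum_{\mathbf z}\phi(\mathbf z)e^{\langle\mathbf v,\mathbf z\rangle}\ge G>0$ for some $\mathbf v$ with $\|\mathbf v\|\le\kappa$. Put $\beta=G^2e^{-10\kappa R}/6$. Then a random $\kappa$-ball $\mathcal B$ satisfies $\sum_{\mathbf z\in\mathcal B}\phi(\mathbf z)\ge\beta$ with probability at least $\beta$.*

**Proof** Let $\omega(\mathbf z)=\alpha\langle\mathbf c,\mathbf z\rangle-\alpha\|\mathbf z\|^2/2$. Then $\mathbf z\in\mathcal B$ exactly when $\zeta\le\omega(\mathbf z)$. Define
$$D=\exp\left(\langle\mathbf v,\mathbf c\rangle-\frac{\|\mathbf v\|^2}{2\alpha}\right),\qquad W=2De^{\zeta+|\zeta|}.$$
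Integrating first over $\zeta$ and then over $\mathbf c$ gives
$$\mathbb E[W\mathbf 1_{\mathbf z\in\mathcal B}]=\mathbb E[De^{\omega(\mathbf z)}]=e^{\langle\mathbf v,\mathbf z\rangle}.$$
In the same way,
$$\mathbb E[W^2\mathbf 1_{\mathbf z\in\mathcal B}]\le2\,\mathbb E[D^2]+\tfrac23\mathbb E[D^2e^{3\omega(\mathbf z)}]=2e^{\|\mathbf v\|^2/\alpha}+\tfrac23e^{\|\mathbf v\|^2/\alpha+6\langle\mathbf v,\mathbf z\rangle+3\alpha\|\mathbf z\|^2}\le3e^{10\kappa R}.$$

Let $\psi=\sum_{\mathbf z\in\mathcal B}\phi(\mathbf z)$ and $\psi_+=\max(\psi,0)$. Since $\psi_+\le\sum_{\mathbf z\in\mathcal B}|\phi(\mathbf z)|$, the Cauchy–Schwarz inequality gives
$$G^2\le(\mathbb E[W\psi_+])^2\le\mathbb E[\psi_+]\,\mathbb E[W^2\psi_+]\le3e^{10\kappa R}\,\mathbb E[\psi_+].$$
Hence $\mathbb E[\psi_+]\ge2\beta$. On the other hand, $\psi\le1$ implies $\mathbb E[\psi_+]\le\beta+\Pr[\psi\ge\beta]$. ∎

The second lemma measures progress toward one side of a hyperplane. Fix an affine function $f$ and let $H=\{f\ge0\}$. Define
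$$p(\nu)=\nu(H),\qquad\sigma(\nu)=(\mathbb E_\nu f^2)^{1/2},\qquad\Phi(\nu)=\sigma(\nu)/p(\nu)^\Lambda.$$
The potential $\Phi$ falls when $H$ gains mass or when the points concentrate near its boundary. Set
$$\beta_0=\frac{e^{-10\kappa_0R}}{6(32\Lambda)^2},\qquad\beta_1=\frac{e^{-10\kappa_1R}}6.$$

**Lemma 2** *Suppose that $p=p(\nu)>0$ and $\sigma=\sigma(\nu)>0$, and let $C$ be a cut of $\nu$. At least one of the following holds.*

*(a) With probability at least $\beta_1/3$, we have $\nu(C\cap H)\ge\beta_1p$ and $\nu_C(H)\ge1-\epsilon$.*

*(b) With probability at least $\beta_0/3$, we have $\nu(C\cap H)\ge\beta_0p$ and $\Phi(\nu_C)\le\Phi(\nu)/2$.*

**Proof** All expectations are under $\nu$. Write $u=f/\sigma=\langle\mathbf v,\mathbf z\rangle$, where $\|\mathbf v\|=1$ and $\mathbb E u^2=1$. Define
$$M(\kappa)=\mathbb E[\mathbf 1_{J\cap H}\,e^{\kappa u}],\qquad g_0=\mathbf 1_H-p\left(1-\frac1{2\Lambda}\right).$$
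Then $\mathbb E g_0=p/(2\Lambda)$. We use two elementary inequalities: $1+y^2\le e^{|y|}$ for all real $y$, and Bernoulli's inequality $(1+y/\Lambda)^\Lambda\ge1+y$ for $y\ge-1$.

*Case 1: $M(\kappa_1)\ge2/\epsilon$.* For $\mathbf x\in J$, give $\mathbf z(\mathbf x)$ the weight $\phi=\nu(\mathbf x)(\epsilon\mathbf 1_H-\mathbf 1_{H^c})$. Since $u<0$ outside $H$,
$$\sum\phi\,e^{\kappa_1u}\ge\epsilon M(\kappa_1)-1\ge1.$$
By Lemma 1, with probability at least $\beta_1/3$ the cut satisfies $\epsilon\nu(C\cap H)-\nu(C\setminus H)\ge\beta_1$. This gives (a).

*Case 2: $\mathbb E[\mathbf 1_{J^c}g_0]\ge p/(4\Lambda)$.* With probability $1/3$ the cut is $C=J^c$. Let $Z=\nu(C)\le1/64$. The hypothesis of this case reads
$$\nu(C\cap H)\ge pZ\left(1-\frac1{2\Lambda}\right)+\frac p{4\Lambda}.$$
In particular, $\nu(C\cap H)\ge\beta_0p$. Dividing by $pZ$ and applying Bernoulli's inequality gives
$$\left(\frac{p(\nu_C)}p\right)^\Lambda\ge\frac12+\frac1{4Z}.$$
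Also $\sigma(\nu_C)\le\sigma/\sqrt Z$. Hence $\Phi(\nu_C)/\Phi(\nu)\le4\sqrt Z\le1/2$, which gives (b).

*Case 3: neither of the above.* Now $\mathbb E[\mathbf 1_Jg_0]\ge p/(4\Lambda)$. Moreover, Hölder's inequality gives $M(10)\le M(\kappa_1)^{10/\kappa_1}\le e$. Let
$$g=g_0-\frac{2p}\Lambda u^2.$$

Outside $H$ we have $g_0\le-p/2$ and $u<0$, so
$$ge^{\kappa_0u}\ge g_0(1+\kappa_0^2u^2)e^{\kappa_0u}\ge g_0.$$
Inside $H$ we have $g_0\ge0$, $u\ge0$ and $u^2\le e^{8u}/64$. Since $\kappa_0\le2$,
$$ge^{\kappa_0u}\ge g_0-\frac p{32\Lambda}e^{10u}.$$
Together these give
$$\mathbb E[\mathbf 1_J\,ge^{\kappa_0u}]\ge\frac p{4\Lambda}-\frac{ep}{32\Lambda}\ge\frac p{8\Lambda}.$$

Since $\mathbb E|g|\le4p$, Lemma 1 applies to the weights $\phi=\nu(\mathbf x)g(\mathbf x)/(4p)$ on $J$, with $\kappa=\kappa_0$ and $G=1/(32\Lambda)$. So, with probability at least $\beta_0/3$, the cut satisfies $\mathbb E[\mathbf 1_Cg]\ge4p\beta_0$.

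For such a cut, $g\le\mathbf 1_H$ gives $\nu(C\cap H)\ge\beta_0p$. Put $q=\sigma(\nu_C)/\sigma$. The inequality $\mathbb E[\mathbf 1_Cg]\ge0$ says that
$$\frac{p(\nu_C)}p\ge1+\frac{2q^2-1/2}\Lambda.$$
By Bernoulli's inequality, $\Phi(\nu_C)/\Phi(\nu)\le q/(2q^2+1/2)\le1/2$. This gives (b). ∎

**Proof of Theorem 1** We may imagine that all $L$ cuts are made and that $t$ is chosen afterwards. We group the cuts into phases.

A *phase* starts from a distribution $\nu$ and a rule $i$ with $\nu(f_i\ge\rho)\ge\epsilon/r$. It ends as soon as the current distribution gives $\{f_i>0\}$ probability at least $1-\epsilon$. During the phase we apply Lemma 2 with $f=f_i-\rho$. For each current distribution we fix one alternative of the lemma that holds, and we call the cut *successful* if it has the stated outcome.

Suppose that all cuts are successful. A success of type (a) ends the phase. Initially $\Phi\le2(r/\epsilon)^\Lambda=2^{\ell+1}$. Until the phase ends, the event $f\le-\rho$ has probability greater than $\epsilon$, so
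$$\Phi\ge\sigma>\rho\sqrt\epsilon\ge2^{-\ell}.$$
Each success of type (b) halves $\Phi$. The phase therefore has at most $2\ell+2\le3\ell$ cuts, of which at most one has type (a). It follows that all its cuts are successful with probability at least $(\beta_0/3)^{3\ell}\beta_1/3$. Each successful cut retains at least a fraction $\beta_0$ or $\beta_1$ of the remaining mass of $H$. So the set retained by the phase has $\nu$-measure at least $(\epsilon/r)\beta_0^{3\ell}\beta_1$.

Between phases we maintain an index $j$ such that the current distribution $\nu$ satisfies $\nu(\text{depth}\le j)\ge1-\epsilon$. Initially $j=a+1$. There are two possibilities.

- If $\nu(\text{depth}<j)\le\epsilon$, then the depth equals $j$ with probability at least $1-2\epsilon$. The current set is $2\epsilon$-pure and we are done.
- Otherwise, the margin condition gives a rule $i$, in some layer $j'<j$, with $\nu(f_i\ge\rho)\ge\epsilon/r$. We run a phase for this rule. Every point with $f_i>0$ has depth at most $j'$, so the invariant then holds with $j'$ in place of $j$.

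Thus at most $a$ phases, and at most $L$ cuts, lead to a pure set. The index $t$ selects this set with probability $1/(L+1)$. Both the probability of success and the measure of the set are therefore at least
$$\frac1{L+1}\left(\frac\epsilon r\left(\frac{\beta_0}3\right)^{3\ell}\frac{\beta_1}3\right)^a.$$
Finally,
$$\ell\ln\frac3{\beta_0}=O\left(\ell\sqrt{n/\Lambda}+\ell\ln(2\Lambda)\right)=O\left(\sqrt{n\lambda\ell}+\ell\log\ell\right),$$
and $\ln(3/\beta_1)=O(\lambda\sqrt n)=O(\sqrt{n\lambda\ell})$. The lower bound is thus at least $e^{-B}$ when $C_0$ is large enough. ∎

## 4 Bounds on the Error and the Running Time

Theorem 1 holds for every distribution, so it applies to whichever examples remain uncovered. This gives the greedy step a guarantee of progress in every round.

**Theorem 2** *Let $F$ have at most $r$ rules, at most $a$ layers and margin $\rho$, and let the label noise be bounded by $\eta<1/2$. There is a sample size $m=e^{O(B)}\ln(2/\delta)$ for which CoverList runs in time $e^{O(B)}\ln^2(2/\delta)$ and, with probability at least $1-\delta$, returns a list $\hat F$ with*
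$$\Pr[\hat F(\mathbf x)\ne y]\le\eta+6\epsilon.$$

**Proof** A *cell* is a set $E_t\setminus(E_1\cup\dots\cup E_{t-1})$ with $t\le s$, where each $E_i$ is an intersection of at most $2L$ quadratic inequalities. Consider three families of events:

- $\{\mathbf x\in K\}$, for a cell $K$;
- $\{\mathbf x\in K,\ y\ne F(\mathbf x)\}$, for a cell $K$;
- $\{\hat F(\mathbf x)\ne y\}$, for a list $\hat F$ of at most $s$ such features.

Quadratic inequalities have VC dimension $O(n^2)$. Each event is determined by at most $2Ls$ of them and $O(s)$ further bits. By Sauer's lemma, these families have VC dimension $O(n^2Ls\log(Ls))=e^{O(B)}$. They do not depend on the training set, so the uniform convergence theorem of Vapnik and Chervonenkis (1971) applies. For a suitable $m=e^{O(B)}\ln(2/\delta)$, with probability at least $1-\delta/2$, the frequency of every such event is within $\tau$ of its probability. Assume that this holds. Then a cell that contains $c$ training examples contains at most $\eta c+2\tau m$ examples with $y\ne F(\mathbf x)$.

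In each round, the probability that none of the $N$ features satisfies the conclusion of Theorem 1 is at most $(1-e^{-B})^N\le\delta/(2s)$. With probability at least $1-\delta/2$, every round therefore has a feature that does. Assume this too.

Such a feature $E$ covers a set $Q$ of at least $e^{-B}\epsilon m$ remaining examples, so $\epsilon|Q|\ge2\tau m$. These examples are exactly the training examples in some cell. Let $b$ be the majority value of $F$ on $Q$. The number of examples of $Q$ with $y\ne b$ is at most
$$2\epsilon|Q|+\eta|Q|+2\tau m\le(\eta+3\epsilon)|Q|.$$
Hence $U(E,b)\ge\epsilon|Q|\ge2\tau m$.

The selected pair has at least this usefulness. Since $\theta<1$, it covers at least $2\tau m$ examples, and it errs on at most a fraction $\theta$ of them. The algorithm therefore reaches $|S'|\le\epsilon m$ within $s$ rounds. Its training error is at most $\theta+\epsilon$, and its true error is at most $\theta+\epsilon+\tau\le\eta+6\epsilon$. The running time is $sNm\cdot\mathrm{poly}(n,L)$. ∎

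For the Euclidean balls of the DLM on integer data, the margin needs no separate assumption.

**Corollary 1** *Let the input space be $\{0,\dots,M\}^d$. Let the target be a list of $r$ Euclidean balls or complements of balls, with centers in the input space, arbitrary radii and at most $a$ layers. Suppose that $r$, $M$, $1/\epsilon$ and $1/\delta$ are polynomial in $d$, and that the label noise is bounded by $\eta<1/2$. Then error $\eta+\epsilon$ is achievable under every distribution, with probability $1-\delta$, in time $2^{O(a\sqrt d\log d)}$.*

**Proof** For a center $\mathbf c$, the quantity $\|\mathbf x-\mathbf c\|^2$ is an integer in $[0,dM^2]$ and an affine function of $(\mathbf x,\|\mathbf x\|^2)$. A ball and its complement are described by $t+1-\|\mathbf x-\mathbf c\|^2>0$ and $\|\mathbf x-\mathbf c\|^2-t>0$, for an integer $t\in[0,dM^2]$. Dividing by $dM^2+1$ gives rules with margin $\rho=1/(dM^2+1)$ in dimension $n=d+1$. Apply Theorem 2 with accuracy $\epsilon/8$, for which $\lambda$ and $\ell$ are $O(\log d)$. ∎

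The same scaling applies to halfspaces on $\{0,1\}^n$ with integer weights. For polynomial length and polylogarithmically many layers, the time remains $2^{o(n)}$ even for weights of $n^{1-\gamma}$ bits, for any fixed $\gamma>0$.

## 5 The Price of an Alternation

Like the pool of data-dependent balls in the DLM, our candidate features are generated from the points and only then tested against the labels. We now show that the exponent $a\sqrt n$ is unavoidable for any such generator, whatever the shape of its features and whatever its running time. The argument with nearly orthogonal directions follows the approach of Chakrabarti and Regev (2012).

**Theorem 3** *There is a constant $c>0$ with the following property. For all large $n$ and all integers $a$ with $1/c\le a\le\sqrt n$, there exist a finitely supported distribution $\mu$ on $\mathbb R^n$ and a random list $F$, with $a$ rules and margin $n^{-5}$ on the support of $\mu$, such that every fixed set $E$ with $\mu(E)\ge e^{-ca\sqrt n}$ is $0.1$-pure with probability at most $e^{-ca\sqrt n}$.*

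**Proof** *The construction.* Let $\mathbf x$ have the standard Gaussian distribution $\Gamma$. If $\|\mathbf x\|\le n$, obtain $\tilde{\mathbf x}$ by rounding each coordinate to a multiple of $1/n$. Otherwise put $\tilde{\mathbf x}=0$. Let $\mu$ be the law of $\tilde{\mathbf x}$.

Let $\mathbf w$ be a uniform unit vector, and obtain $\tilde{\mathbf w}$ by rounding its coordinates to multiples of $1/n^2$. Put $t_j=(2j-a-1)/24$ and $T=t_a\ge a/48$. The list tests $\langle\tilde{\mathbf w},\tilde{\mathbf x}\rangle>t_j$ for $j=a,\dots,1$. Its outputs, including the default, alternate. Dividing each test by $3n$ bounds it by 1 and gives margin at least $1/(72n^4)\ge n^{-5}$.

The thresholds divide $[-T,T]$ into intervals of length $1/12$ with alternating labels. Extend this pattern periodically, and let $P_b$ be the set of reals within $1/120$ of an interval labeled $b$. Then $P_b$ has period $1/6$ and occupies length $1/10$ in each period. Rounding changes the inner product by $O(n^{-1/2})$ when $\|\mathbf x\|\le n$. So for large $n$, the conditions $\|\mathbf x\|\le n$, $|\langle\mathbf w,\mathbf x\rangle|\le T$ and $F(\tilde{\mathbf x})=b$ imply $\langle\mathbf w,\mathbf x\rangle\in P_b$.

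*Consequences of purity.* Put $K=ca\sqrt n$, so that $\sqrt n\le K\le cn$. Fix $E$, and let $\nu$ be $\Gamma$ conditioned on $\tilde{\mathbf x}\in E$. Then $\mathrm{KL}(\nu\|\Gamma)\le K$. Let $m_1,\dots,m_n$ be the eigenvalues of $V=\mathbb E_\nu\mathbf x\mathbf x^\top$. Gaussians maximize entropy for given second moments, so
$$K\ge\tfrac12\sum_i(m_i-1-\ln m_i)\ge\tfrac14\sum_i(m_i-2)_+.$$
Hence $V\preceq2I+D$ for some $D\succeq0$ with $\operatorname{tr}D\le4K$. In particular, $\nu(\|\mathbf x\|>n)\le6/n\le0.01$. If $E$ is $0.1$-pure, then at least one of the following holds:

(i) $\nu(|\langle\mathbf w,\mathbf x\rangle|>T)\ge0.09$;

(ii) $\nu(\langle\mathbf w,\mathbf x\rangle\in P_b)\ge0.8$ for some $b$.

*The probability of (i).* For small $c$ we have $T^2\ge50$, so (i) implies $\mathbf w^\top D\mathbf w\ge0.09T^2-2\ge T^2/20$. For a fixed unit vector $\mathbf e$, the even moments of $\sqrt n\langle\mathbf w,\mathbf e\rangle$ are at most those of a standard Gaussian. Thus $\mathbb E\exp(n\langle\mathbf w,\mathbf e\rangle^2/4)\le\sqrt2$. By convexity, $\mathbb E\exp(n\,\mathbf w^\top D\mathbf w/(16K))\le\sqrt2$. So for small $c$, (i) has probability at most
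$$\sqrt2\exp\left(-\frac{nT^2}{320K}\right)\le\sqrt2\,e^{-2K}.$$

*The probability of (ii).* By concentration on the sphere, $\mathbf w$ lies within distance $1/2$ of a fixed subspace of dimension at most $n/4$ with probability at most $e^{-c_1n}$, for an absolute constant $c_1>0$. Suppose that (ii) had a larger probability. We could then choose $h=\lfloor n/4\rfloor$ vectors $\mathbf w_i$ that satisfy (ii), with labels $b_i$, each at distance at least $1/2$ from the span of its predecessors.

Under $\Gamma$, given the earlier projections, $\langle\mathbf w_i,\mathbf x\rangle$ is Gaussian with standard deviation at least $1/2$. Its density is unimodal and less than 1, so its density modulo $1/6$ is at most $6+1$. The conditional probability that it lies in $P_{b_i}$ is therefore at most $0.7$.

Let $Y$ count the indices $i$ with $\langle\mathbf w_i,\mathbf x\rangle\in P_{b_i}$. Hoeffding's lemma, applied conditionally, gives $\ln\mathbb E_\Gamma e^{0.4(Y-0.7h)}\le0.02h$. By (ii), $\mathbb E_\nu Y\ge0.8h$. The variational formula for relative entropy now gives
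$$K\ge0.4(0.8h-0.7h)-0.02h=0.02h.$$
This contradicts $K\le cn$ for small $c$.

The probability that $E$ is $0.1$-pure is thus at most $\sqrt2e^{-2K}+e^{-c_1n}$. This is at most $e^{-K}$ when $c\le c_1/2$ and $n$ is large. ∎

Averaging over the output of a label-blind generator shows that, for some list, it produces a large and nearly pure feature with probability at most $e^{-ca\sqrt n}$. For constant $\epsilon$ and these values of $r$ and $\rho$, Theorem 1 has $B=O(a\sqrt n\log n)$. It is therefore optimal up to a factor $\log n$ in the exponent.

Table 1 compares the learning bounds.

| Target | Margin | Label noise | Time | Source |
|---|---|---|---|---|
| Any function of $r$ halfspaces | not required | none | $2^{\sqrt n(\log n)^{O(r)}}$ | Alman, Patel and Servedio (2026) |
| One layer, $r=n^{O(1)}$ | $n^{-O(1)}$ | none | $2^{O(\sqrt n\log n)}$ | Patel and Vempala (2026) |
| $a$ layers, $r=n^{O(1)}$ | $n^{-O(1)}$ | bounded | $2^{O(a\sqrt n\log n)}$ | Theorem 2 |

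Table 1: Distribution-free learning times at constant accuracy.

These results have three limits. The hypothesis may have $e^{O(B)}$ features, so it lacks the sparsity that motivates the DLM. The margin assumption excludes general real weights. Finally, Theorem 3 concerns label-blind generators and not all learners. Every parity on $\{0,1\}^n$ is a list of at most $n$ halfspaces with small weights, so $n$ layers require exponential time for statistical query learners (Kearns, 1998). We have not settled whether some other method is subexponential between $\sqrt n$ and $n$ layers.
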